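# Intersection Versus Projection for the Semidefinite and Metric Relaxations of the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite and metric relaxations of the max-cut problem can be intersected either before or after they are projected on the edge set of a graph. Laurent, Poljak and Rendl showed that the graphs for which both orders give the same set form a class closed under induced subgraphs and under clique $k$-sums for $k\le 1$. We determine this class. It consists of the graphs built by clique $k$-sums, $k\le 2$, from complete graphs and graphs with no $K_5$-minor, and it has exactly six excluded induced minors. More generally, we characterize when the two bounds agree for all weights, if each edge weight is declared nonnegative, nonpositive or free. In particular, on a 3-connected noncomplete graph they agree for all nonnegative weights if and only if the graph is weakly bipartite.

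**AMS subject classifications.** 90C27, 90C22, 05C83, 15A83

**Key words.** max-cut problem, elliptope, metric polytope, clique sums, signed graphs

## 1 Introduction

Two standard relaxations of the max-cut problem are the elliptope, defined by positive semidefiniteness, and the metric polytope, defined by the triangle inequalities. For a graph $G$ there are two ways of combining them. Projecting each on the edge set and then intersecting gives a *sparse* relaxation $S(G)$. Intersecting in the space of matrices and then projecting gives a *dense* relaxation $D(G)\subseteq S(G)$. We determine when nothing is lost by using the sparse one.

The class $\mathcal G$ of graphs with $D(G)=S(G)$ was introduced by Laurent, Poljak and Rendl [LPR97]. They proved that it is closed under induced subgraphs and under clique $k$-sums for $k=0,1$ (their Theorem 5.4), and that $K_n\setminus e\notin\mathcal G$ for $n\ge7$ (their Proposition 5.3). They also noted that $\mathcal G$ contains the graphs with no $K_5$-minor, by a theorem of Barahona and Mahjoub [BM86]. We know of no published description of $\mathcal G$.

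We show that $G\in\mathcal G$ if and only if $G$ can be built from complete graphs and graphs with no $K_5$-minor by clique $k$-sums with $k\le2$. Equivalently, $G$ has none of six explicit graphs on six nodes as an induced minor (Theorem 6.3). It follows that $\mathcal G$ is closed under clique $k$-sums exactly when $k\le2$, and that $\mathcal G$ can be recognized in polynomial time.

Equality of the two sets concerns weights of arbitrary sign, whereas max-cut instances often have nonnegative weights. We therefore prove a more general result, in which each edge weight is declared nonnegative, nonpositive or free (Theorem 6.1). The graph is cut into *pieces* along cliques with at most two nodes, with a rule for the signs on these cliques. The two bounds agree for all permitted weights if and only if every piece is complete or has no odd $K_5$-minor. Table 1 compares these results with the known ones for the metric polytope alone.

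| | arbitrary weights | prescribed signs |
|---|---|---|
| the metric bound is the max-cut value | no $K_5$-minor [BM86] | no odd $K_5$-minor [Gue01] |
| the sparse and dense bounds agree | each piece is complete or has no $K_5$-minor | each piece is complete or has no odd $K_5$-minor |

Table 1: Conditions for equality of bounds for all permitted weights

Results of a similar shape are known for positive semidefinite completion. Laurent [Lau97] showed that the elliptope of a graph is a cosine image of its metric polytope exactly when there is no $K_4$-minor. Tanigawa [Tan16] extended this to signed graphs, and we use his one-sided form of the completion problem. The cycle completable graphs are the clique sums of chordal graphs and graphs with no $K_4$-minor [BJL96, JM96]; see [LMT26] for recent work. These results concern the existence of a semidefinite completion. Our question is whether a partial matrix with a semidefinite completion and a metric completion has one completion with both properties.

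Section 2 contains the definitions and Guenin's theorem, the only deep result used in the characterization. Section 3 treats clique sums. In Section 4 we construct points of $S(G)$ that lie outside $D(G)$, and in Section 5 we show that these constructions cover all cases. The main theorems are derived in Section 6.

## 2 Relaxations and signed graphs

### 2.1 The convex sets

All matrices are real and symmetric. For a finite set $V$, the *elliptope* $\mathcal E_V$ consists of the positive semidefinite $V\times V$ matrices with unit diagonal. The *metric polytope* $\mathrm{MET}_V$ consists of the matrices with unit diagonal that satisfy the triangle inequalities

$$|X_{ik}+X_{jk}|\le 1+X_{ij},\qquad |X_{ik}-X_{jk}|\le 1-X_{ij}\qquad(i,j,k\in V).\tag{2.1}$$

Indices may coincide. For a given triple, the four linear inequalities in (2.1) do not depend on which node is called $k$. Set $\mathcal M_V:=\mathcal E_V\cap\mathrm{MET}_V$. This set contains the cut polytope $\mathrm{CUT}_V:=\mathrm{Conv}(zz^t\mid z\in\{\pm1\}^V)$.

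For a simple graph $G=(V,E)$, let $\pi$ denote the projection on $\mathbb R^E$. Write $\mathcal E(G)$, $\mathrm{MET}(G)$ and $\mathrm{CUT}(G)$ for the projections of $\mathcal E_V$, $\mathrm{MET}_V$ and $\mathrm{CUT}_V$. Then

$$\mathrm{CUT}(G)\ \subseteq\ D(G):=\pi(\mathcal M_V)\ \subseteq\ S(G):=\mathcal E(G)\cap\mathrm{MET}(G).\tag{2.2}$$

Maximizing the max-cut objective $\frac12\sum_e w_e(1-x_e)$ amounts to minimizing $w^tx$, and we use the latter form.

### 2.2 Signed graphs

A *signed graph* is a simple graph in which each edge is labelled *odd*, *even*, or both. In paths, cycles, subgraphs and contractions, an edge with both labels is treated as two parallel edges, one of each parity. A path or cycle is odd if it has an odd number of odd edges.

A vector $w\in\mathbb R^E$ is *admissible* if it is positive only on edges having the label odd, and negative only on edges having the label even. We call $G$ *lossless* if

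$$\min_{x\in S(G)}w^tx=\min_{x\in D(G)}w^tx\qquad\text{for all admissible }w.$$

Labelling all edges odd gives the nonnegative weights. If all edges have both labels, then $G$ is lossless exactly when $G\in\mathcal G$.

We say that $y$ *dominates* $x$ if $y_e\le x_e$ on all odd edges and $y_e\ge x_e$ on all even edges. A matrix $Y$ dominates $x$ if $\pi(Y)$ does.

**Lemma 2.3** *A signed graph $G$ is lossless if and only if every $x\in S(G)$ is dominated by a matrix of $\mathcal M_V$.*

*Proof.* Let $C$ be the cone of vectors that are nonnegative on the odd edges and nonpositive on the even edges. The second condition says that $S(G)\subseteq D(G)+C$. The set $D(G)+C$ is closed and convex, and the dual cone of $C$ is the set of admissible vectors. The lemma follows by separation. □

*Switching* at a node exchanges the labels odd and even on its edges. It corresponds to negating a row and the matching column, which preserves $\mathcal E_V$ and $\mathrm{MET}_V$. To *contract* an even edge, identify its ends, discard loops, and merge parallel edges, keeping all their labels. To contract an odd edge, first switch at one of its ends. An *induced minor* is obtained by switchings, contractions and node deletions. For a *minor*, edge deletions are also allowed.

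**Lemma 2.4** *Every induced minor of a lossless signed graph is lossless.*

*Proof.* The case of switching is clear. Let $G'$ be $G-v$, or $G/uv$ with $uv$ even, and let $x\in S(G')$. Take a semidefinite and a metric completion of $x$. For $G-v$, extend both by a row and column that vanish off the diagonal, as in [LPR97]. For $G/uv$, duplicate in both the row and column of the merged node.

The two extensions have the same projection, which therefore lies in $S(G)$. Let $Y\in\mathcal M_V$ dominate it. In the case of contraction we have $Y_{uv}\ge1$, so rows $u$ and $v$ of $Y$ coincide. In both cases, deleting row and column $v$ from $Y$ gives a matrix that dominates $x$. □

### 2.3 Odd $K_5$-minors

Let $L$ be a complete signed graph on $\{1,\dots,t\}$, $t\ge5$, with one label on each edge. Then $L$ is a minor of $G$ if and only if, after switching, $G$ contains

- disjoint trees $T_1,\dots,T_t$ of even edges, and
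- for each pair $i\neq j$, an edge $e_{ij}$ between $T_i$ and $T_j$ with the parity of $ij$ in $L$.

We call this an *$L$-model*. The edges $e_{ij}$ are its *links*, and the union $H$ of the trees and links is its *frame*. Nodes of degree one in $H$ are superfluous, and we always remove them until none is left. The nodes of degree at least three in $H$ are the *branch nodes*. Note that $\sum_{u\in T_i}(\deg_Hu-2)=t-3$.

The *odd $K_5$* is $K_5$ with all edges odd, and *model* without qualification refers to this graph. Each tree of a model contains either one branch node, of degree four, or two, of degree three. In the second case, two of the four links lie on the side of each branch node.

**Theorem 2.5** (Guenin [Gue01]; see also [Sch02]) *If a signed graph, possibly with parallel edges, has no odd $K_5$-minor, then every vertex of the polyhedron $\{\ell\ge0\mid \ell(C)\ge1\text{ for all odd cycles }C\}$ is the incidence vector of an edge set meeting all odd cycles. The converse also holds.*

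Such signed graphs are called *weakly bipartite* [GP81]. For an ordinary graph, the term refers to the labelling with all edges odd. We need the following standard consequence.

**Corollary 2.6** *If $G$ has no odd $K_5$-minor, then every $x\in\mathrm{MET}(G)$ is dominated by a point of $\mathrm{CUT}(G)$. In particular, $G$ is lossless.*

*Proof.* Let $\ell_x(e)$ be $(1+x_e)/2$ for an odd edge and $(1-x_e)/2$ for an even edge. Then $\ell_x\ge0$, and $\ell_x(C)\ge1$ for each odd cycle $C$. Indeed, this is an equality for cycles of length two, and for longer cycles it is a sum of triangle inequalities.

By Theorem 2.5, $\ell_x$ is at least a convex combination of incidence vectors of sets $F$ meeting all odd cycles. As $G\setminus F$ has no odd cycle, there is $z\in\{\pm1\}^V$ such that $\ell_{\pi(zz^t)}$ vanishes outside $F$. The same convex combination of the points $\pi(zz^t)$ dominates $x$. □

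## 3 Clique sums

A graph $G$ is the *clique $k$-sum* of $G[V_1]$ and $G[V_2]$ if $V=V_1\cup V_2$, the set $K=V_1\cap V_2$ is a clique with $k$ nodes, and no edge joins $V_1\setminus K$ to $V_2\setminus K$. No edges of $K$ are deleted.

The next lemma uses the usual gluing of Gram representations from semidefinite completion (cf. [GJSW84]). For $|K|\le1$ it gives the matrices used in [LPR97].

**Lemma 3.1** *Let $K=V_1\cap V_2$ have at most two elements. Two matrices of $\mathcal M_{V_1}$ and $\mathcal M_{V_2}$ that agree on $K$ have a common extension in $\mathcal M_{V_1\cup V_2}$.*

*Proof.* Choose Gram vectors $g_i$ for the two matrices that coincide on $K$. Let $\bar g_i$ be the orthogonal projection of $g_i$ on the span of $\{g_u\mid u\in K\}$. We may arrange that $g_i-\bar g_i$ is orthogonal to $g_k-\bar g_k$ for $i\in V_1$, $k\in V_2$. Let $X$ be the Gram matrix of all the vectors.

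We claim that each $\bar g_k$ lies in the convex hull of $0$ and the vectors $\pm g_u$, $u\in K$. This is clear if $|K|\le1$. If $K=\{u,v\}$, the vectors $f_\pm:=(g_u\pm g_v)/2$ are orthogonal, and (2.1) gives $|g_k^tf_\pm|\le\|f_\pm\|^2$. Hence $\bar g_k=sf_++s'f_-$ with $|s|,|s'|\le1$. The corners of this rectangle are $\pm g_u$ and $\pm g_v$, which proves the claim.

By symmetry, it remains to check (2.1) for $i,j\in V_1$ and $k\in V_2$. It reads $|(g_i\pm g_j)^t\bar g_k|\le1\pm X_{ij}$. This holds with $0$ or $\pm g_u$ ($u\in K$) in place of $\bar g_k$, so it holds by convexity. □

A graph is *prime* if there is no clique $K$ with $0\le|K|\le2$ such that $G-K$ is disconnected. Complete graphs and 3-connected graphs are prime.

If a signed graph $G$ is not prime, take such a clique $K$ of smallest size, and write $G$ as a clique sum on $K$ of two smaller graphs $G[V_1]$ and $G[V_2]$. Let $G_i$ be $G[V_i]$, with the following change when $K=\{u,v\}$: the edge $uv$ of $G_i$ receives the parities of all $u$–$v$ paths in $G[V_{3-i}]$, including those of length one. Repeating this operation ends with a list of prime signed graphs, which we call the *pieces* of $G$. Our statements hold for any sequence of choices.

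**Proposition 3.2** *$G$ is lossless if and only if $G_1$ and $G_2$ are lossless.*

*Proof.* Each $G_i$ is an induced minor of $G$. Indeed, if $uv$ gains a label from a path, contract all but one edge of that path and delete the other nodes outside $V_i$. So necessity follows from Lemma 2.4.

Conversely, let $x\in S(G)$, and let $Y^i\in\mathcal M_{V_i}$ dominate the restriction of $x$ to $G_i$. Suppose that $|K|\le1$, or that $uv$ has both labels in both $G_1$ and $G_2$. Then $Y^1$ and $Y^2$ agree on $K$, and Lemma 3.1 gives a matrix dominating $x$.

Otherwise we may assume, after switching, that $uv$ is only even in $G_1$. Thus all $u$–$v$ paths in $G[V_2]$ are even. By the choice of $K$, the graph $G$ is 2-connected. If $G[V_2]$ had an odd cycle, two disjoint paths from $\{u,v\}$ to this cycle would yield $u$–$v$ paths of both parities. So it has none, and by switching in $V_2\setminus K$ we may assume that $G[V_2]$ has no odd edge.

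Let $X\in\mathrm{MET}_V$ be a completion of $x$. For $k,l\in V_2$ set

$$t_k:=\max(X_{uk},Y^1_{uv}),\qquad Z_{kl}:=1-|t_k-t_l|.$$

Then $Z\in\mathrm{CUT}_{V_2}$, since $Z$ is the expectation of $zz^t$ for $z_k=\mathrm{sign}(t_k-\tau)$ and $\tau$ uniform in $[-1,1]$. By (2.1), $Z_{kl}\ge1-|X_{uk}-X_{ul}|\ge X_{kl}$. Finally, $t_u=1$ and $t_v=Y^1_{uv}$, so $Z_{uv}=Y^1_{uv}$. Lemma 3.1, applied to $Y^1$ and $Z$, gives a matrix dominating $x$. □

## 4 Two obstructions

### 4.1 Nonadjacent branch nodes

The first obstruction comes from an optimal matrix with a one-dimensional kernel.

**Lemma 4.1** *Let $H$ be the frame of a model. There are weights $w$, admissible for $H$, and a matrix $X\in\mathcal M_{V(H)}$ with the following properties.*

*(i) $X$ minimizes $w^t\pi(\cdot)$ over $\mathcal M_{V(H)}$, but not over $\mathrm{MET}_{V(H)}$.*

*(ii) The kernel of $X$ is spanned by a vector $\beta$ whose support is the set of branch nodes.*

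*Proof.* Suppose first that $H$ has no node of degree two. Then each $T_i$ is a single node, or an even edge each of whose ends carries two links. Let $m_i$ be the average of the coordinate vectors $\chi_u$, $u\in T_i$, and let $\beta:=m_1+\dots+m_5$.

For $Y\in\mathrm{MET}_{V(H)}$, set $d_i:=1-Y_{uu'}$ if $T_i=\{u,u'\}$, and $d_i:=0$ if $T_i$ is a single node. Then $m_i^tYm_i=1-d_i/2$. By (2.1), replacing a node by the other node of $T_i$ changes an entry by at most $d_i$. Hence

$$m_i^tYm_j\le Y_{e_{ij}}+\tfrac12(d_i+d_j)\qquad(i\ne j).\tag{4.2}$$

Summing gives

$$\beta^tY\beta\ \le\ h(Y):=5+2\sum_{i<j}Y_{e_{ij}}+\frac72\sum_id_i.$$

Up to an additive constant, $h(Y)=w^t\pi(Y)$, where $w$ is $2$ on the links and $-7/2$ on the tree edges. These weights are admissible, and $h\ge0$ on $\mathcal M_{V(H)}$. The matrix with entries $1$ within each tree and $-1/3$ elsewhere is metric and has $h=-5/3$. It thus suffices to find $X\in\mathcal M_{V(H)}$ with $h(X)=0$ and kernel spanned by $\beta$.

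Let $\delta>0$ be small. Set $\delta_i:=\delta$ if $|T_i|=2$, and $\delta_i:=0$ otherwise. Put

$$c_{ij}:=-\frac14+\frac{\delta_i+\delta_j}3-\frac1{12}\sum_{k=1}^5\delta_k,\qquad\text{so that}\qquad\sum_{j\ne i}c_{ij}=-1+\delta_i.$$

For $u\in T_i$ and $j\ne i$, let $s(u,j)$ be $-1$ if $u$ is an end of $e_{ij}$, and $+1$ otherwise. Define $X$, with unit diagonal, by

$$X_{uu'}:=1-2\delta\quad\text{if }T_i=\{u,u'\},$$
$$X_{uv}:=c_{ij}+\delta_is(u,j)+\delta_js(v,i)\quad\text{if }u\in T_i,\ v\in T_j,\ i\ne j.$$

We have $\sum_{v\in T_j}\delta_js(v,i)=0$, and $\sum_{j\ne i}\delta_is(u,j)=0$ for $u\in T_i$. Therefore

$$(X\beta)_u=1-\delta_i+\sum_{j\ne i}c_{ij}=0.$$

For $Y=X$, both sides of (4.2) equal $c_{ij}$. So $h(X)=\beta^tX\beta=0$.

The matrix $X$ is metric for small $\delta$. On three nodes from different trees, its off-diagonal entries are close to $-1/4$. If $T_i=\{u,u'\}$ and $v\notin T_i$, then $|X_{uv}-X_{u'v}|=2\delta=1-X_{uu'}$, while $|X_{uv}+X_{u'v}|$ is close to $1/2$.

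To check semidefiniteness, set $z_i:=(\chi_u-\chi_{u'})/(2\sqrt\delta)$ whenever $T_i=\{u,u'\}$. Then

$$z_i^tXz_i=1,\qquad z_i^tXz_j=0\ \ (i\ne j),\qquad |z_i^tXm_j|\le\sqrt\delta.$$

The vectors $m_1,\dots,m_4$ and the $z_i$ form a basis of a complement of $\mathbb R\beta$. As $\delta\to0$, the matrix of the quadratic form $X$ in this basis tends to the direct sum of $\frac54I_4-\frac14J_4$ and an identity matrix, where $J_4$ is the all-ones matrix. The limit is positive definite. Hence, for small $\delta$, $X\succeq0$ and $\ker X=\mathbb R\beta$.

A general frame arises from one of those just treated by switchings and by subdividing even edges into two even edges. The assertion is invariant under switching. So suppose that $w,X,\beta$ are given and that the even edge $uv$ is subdivided by a node $r$. Give both new edges the weight $w_{uv}\le0$.

Extend any metric matrix $Y$ by $Y_{rr}:=1$ and $Y_{rk}:=(Y_{uk}+Y_{vk})/2$ for $k\ne r$. The extension is metric, by averaging (2.1), and it satisfies $Y_{ur}+Y_{rv}=1+Y_{uv}$. Every metric matrix on the larger node set satisfies $Y_{ur}+Y_{rv}\le1+Y_{uv}$. Thus the new objective value is at least the old one plus $w_{uv}$, with equality for extensions.

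The extension of $X$ is a Gram matrix: take for $g_r$ the vector $(g_u+g_v)/2$ plus a component orthogonal to all old Gram vectors. This component is nonzero, because $g_u\ne g_v$ by (ii). So the new kernel is spanned by $(\beta,0)$, and both (i) and (ii) are preserved. □

**Proposition 4.3** *In a lossless signed graph, the branch nodes of every model are pairwise adjacent.*

*Proof.* By Lemma 2.4 we may assume that the frame contains all nodes. Take $w,X,\beta$ from Lemma 4.1, and extend $w$ by zeros. Let $Y\in\mathrm{MET}_V$ satisfy $w^t\pi(Y)<w^t\pi(X)$.

Suppose that two branch nodes $p,q$ are nonadjacent. As $\beta_p\beta_q\ne0$, we can choose $\lambda$ so that

$$A:=Y-X+\lambda(\chi_p\chi_q^t+\chi_q\chi_p^t)$$

satisfies $\beta^tA\beta>0$. The matrix $A$ has zero diagonal and is positive definite on $\ker X$. Hence $X+\varepsilon A\in\mathcal E_V$ for small $\varepsilon>0$. This matrix has the same projection $x$ as the metric matrix $(1-\varepsilon)X+\varepsilon Y$. So $x\in S(G)$, while $w^tx$ is smaller than the minimum over $D(G)$, a contradiction. □

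### 4.2 Graphs on six nodes

**Proposition 4.4** *Let $G$ be a lossless signed graph on six nodes with an odd $K_5$-minor. Then $G$ is complete, or it consists of a clique on five nodes and a node with at most two neighbours.*

*Proof.* Suppose not, and take a model with frame $H$. By Proposition 4.3 there are exactly five branch nodes $1,\dots,5$, and they form a clique. The remaining node $6$ has three or four neighbours. Each pair of branch nodes is joined in $H$ by an odd edge, except that one pair may instead be joined by an odd path through $6$.

Choose three edges from $6$ to distinct nodes, including its two edges in $H$ if $6\in V(H)$. After renumbering and switching at $6$, these edges are $61,62,63$, the first two are even, and $56\notin E$. We define $X\in\mathcal E_V$ according to the parity of the chosen edge $63$.

*Case (α): $63$ is even.* Let $g_1,\dots,g_5$ be unit vectors with pairwise inner products $-1/4$, and set

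$$(X_{61},\dots,X_{65}):=(\tfrac13,\tfrac13,\tfrac13,-\tfrac12,-\tfrac12).$$

The vector $\frac45\sum_{i\le5}X_{6i}g_i$ has these inner products with $g_1,\dots,g_5$, and its squared norm is $2/3$. Adding an orthogonal component gives a suitable unit vector $g_6$.

*Case (β): $63$ is odd.* Let $g_1,g_2,g_3$ be the first three coordinate vectors of $\mathbb R^4$, and set

$$g_4:=\tfrac12(-1,-1,-1,1),\quad g_5:=\tfrac12(-1,-1,-1,-1),\quad g_6:=\tfrac12(1,1,-1,1).$$

In both cases $X$ is the Gram matrix of $g_1,\dots,g_6$, and $g_1+\dots+g_5=0$.

Replacing $X_{56}$ by $0$ gives a metric matrix. Indeed, all off-diagonal entries have absolute value at most $1/2$. So a triple can violate (2.1) only if its three entries have negative product and their absolute values sum to more than $1$. In case (α), the triples with negative product have sum $3/4$ or $11/12$. In case (β) there are no such triples. Hence $x:=\pi(X)\in S(G)$.

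Let $Y\in\mathcal M_V$ dominate $x$. We claim that $Y_{ij}\le X_{ij}$ for $i<j\le5$. This is immediate if $ij$ is an edge of $H$. Otherwise we are in case (β) with $i\in\{1,2\}$ and $j=3$, and then

$$Y_{i3}\le1+Y_{63}-Y_{6i}\le0=X_{i3}.$$

Since $\sum_{i,j\le5}X_{ij}=0$ and $Y\succeq0$, the claim forces $Y_{ij}=X_{ij}$ for $i,j\le5$. So $(1,1,1,1,1,0)\in\ker Y$, and

$$Y_{61}+\dots+Y_{65}=0.\tag{4.5}$$

In case (α), $Y_{61}+Y_{62}+Y_{63}\ge1$ and $Y_{64}+Y_{65}\ge-1-Y_{45}=-3/4$. This contradicts (4.5).

In case (β), $Y_{61},Y_{62}\ge1/2$ and $Y_{63}\le-1/2$. By (2.1),

$$Y_{63}\ge Y_{61}+Y_{13}-1\ge-\tfrac12,\qquad Y_{6k}\ge-1-Y_{63}-Y_{3k}\ge0\quad(k=4,5).$$

So the sum in (4.5) is at least $1/2$, again a contradiction. □

## 5 Prime graphs

The goal of this section is Proposition 5.4. The arguments are combinatorial, and use losslessness only through Lemma 2.4 and Propositions 4.3 and 4.4.

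### 5.1 Graphs that are almost complete

Call an edge *contractible* if its contraction leaves a signed graph with an odd $K_5$-minor.

**Lemma 5.1** *Let $G$ be a complete signed graph with an odd $K_5$-minor.*

*(i) If $G$ has at least six nodes, then it has two disjoint contractible edges.*

*(ii) For each node $p$, some model has $\{p\}$ as one of its trees.*

*Proof.* Assertion (ii) follows from (i) by contracting contractible edges that avoid $p$ until five nodes remain.

For (i), note first that there is a contractible edge. We may take a tree edge of a model or, if there is none, an edge at a node outside the model. Disjoint contractible edges of a contraction of $G$ come from disjoint contractible edges of $G$. So we may assume that $G$ has six nodes $a,b,1,2,3,4$, with $ab$ contractible.

After switching, $ab$ is even, the nodes $1,\dots,4$ are pairwise joined by odd edges, and each of them has an odd edge to $a$ or to $b$. Keep one label on each edge, preserving these properties.

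Suppose that each of $a,b$ has at most one even edge to $\{1,2,3,4\}$. We can number the nodes so that $a1,a2,a3,b2,b3,b4$ are odd. Switching at $b$ and contracting $b4$ produces an odd $K_5$. Symmetrically, $a1$ is contractible.

Otherwise we may assume that $b1,b2$ are even, so that $a1,a2$ are odd. We show that $34$ is contractible. Switch at $b$ and at one node $k\in\{3,4\}$. Then $a,b,1,2$ are pairwise joined by odd edges, $34$ is even, and $\{3,4\}$ has odd edges to $1$ and $2$. We also need odd edges from $\{3,4\}$ to $a$ and to $b$. In terms of the labels before this switching, the only requirements are these:

- if $a3$ and $a4$ have different parities, then $ak$ must be even;
- if $b3$ and $b4$ have different parities, then $bk$ must be odd.

They are compatible, since $bk$ is odd whenever $ak$ is even. □

**Lemma 5.2** *Let $p,q$ be distinct nonadjacent nodes of a signed graph $G$, with $q$ adjacent to all other nodes. If some model has $\{p\}$ as a tree, then $G$ is not lossless.*

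*Proof.* Take a lossless counterexample with fewest nodes. Deleting a node other than $p,q$, or contracting an edge that avoids $p,q$, preserves losslessness and the assumption on $q$. Hence:

(∗) In every model having $\{p\}$ as a tree, all nodes other than $q$ lie in the frame, and all tree edges are incident with $q$.

Fix such a model. By Proposition 4.3, $q$ is not a branch node. So there are at most two tree edges, and $G$ has six or seven nodes. If it has six, then $q$ has four neighbours and the other five nodes are branch nodes, contradicting Proposition 4.4. Thus the trees are a path $a,q,b$ and four single nodes $1,2,3,p$. The node $q$ carries no link, and each of $a,b$ carries at least one.

Suppose first that each carries two, say $a1,a2$ and $b3,bp$. By Proposition 4.3, the pairs $a3,ap,b1,b2$ are edges. If all four are even, switch at $a$ and at $1$. Then $\{1,2\},\{a\},\{q,b\},\{3\},\{p\}$ are the trees of a model, with links

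$$1a,\ 1b,\ 23,\ 2p,\ aq,\ a3,\ ap,\ b3,\ bp,\ 3p.$$

This contradicts (∗). So one of the four edges is odd, and it can replace a link.

We may therefore assume that $a$ carries three links and $b$ carries a single link $bj$. If $j\ne p$, switching at $b$ and moving $b$ to the tree of $j$ contradicts (∗). So $j=p$. After switching at $b$ and $q$, we have a model whose trees are the path $p,b,q$ and the single nodes $a,1,2,3$. The links at the path are $p1,p2,p3,qa$.

If $q$ has an odd edge to some $k\in\{1,2,3\}$, replace the link $pk$ by $qk$. Otherwise switch at $q$, and take the model with trees $\{p,b\},\{q\},\{1\},\{2\},\{3\}$ whose links at $q$ are $qb,q1,q2,q3$. In both cases $p$ and $q$ are branch nodes, contradicting Proposition 4.3. □

**Lemma 5.3** *Let $G$ be lossless, and let $ab$ be an edge such that $G/ab$ is complete and has an odd $K_5$-minor. Then $G$ is complete, or the neighbours of one of $a,b$ form a clique with at most two nodes.*

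*Proof.* Take a counterexample with fewest nodes. The set $V\setminus\{a,b\}$ is a clique, and each of its nodes has at least four neighbours. By Proposition 4.4, $G$ has at least seven nodes.

Partition $V\setminus\{a,b\}$ into the sets $A$, $B$, $C$ of nodes adjacent to $a$ only, to $b$ only, and to both. Assume that $|A|\le|B|$. Failure of the conclusion then means:

(∗∗) $B\ne\emptyset$, and either $A\ne\emptyset$ or $|C|\ge2$.

Conversely, (∗∗) implies that the conclusion fails, whichever of $A,B$ is larger.

Suppose that $B=\{p\}$. By Lemma 5.1(ii), $G/ab$ has a model with $\{p\}$ as a tree, and hence so does $G$. This contradicts Lemma 5.2 with $q=a$. In the same way $|A|\ne1$. So $|B|\ge2$, and either $|A|\ge2$, or $A=\emptyset$ and $|C|\ge2$.

By Lemma 5.1(i), $G/ab$ has two disjoint contractible edges. If $|A|\ge2$ or $|C|\ge3$, let $f$ be one that avoids the merged node. Contracting $f$ in $G$ decreases each of $|A|,|B|,|C|$ by at most one, so (∗∗) is preserved.

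In the remaining case $A=\emptyset$ and $|C|=2$. Only three nodes of $G/ab$ lie outside $B$, so one of the two edges has an end in $B$. It comes from an edge $f$ of $G-a$. Contracting $f$ decreases $|B|$ by one and leaves $|C|=2$, so (∗∗) is again preserved.

In both cases $G/f$ is lossless, and $(G/f)/ab$ is complete and has an odd $K_5$-minor. Thus $G/f$ is a smaller counterexample. □

### 5.2 The general case

**Proposition 5.4** *A prime lossless signed graph with an odd $K_5$-minor is complete.*

*Proof.* Among the complete minors of $G$ that have an odd $K_5$-minor, choose $L$ with the largest number $t\ge5$ of nodes. A model uses at most one edge between any two nodes, so we may assume that each edge of $L$ has one label. Lemmas 2.4 and 5.3 and the maximality of $t$ give:

(†) If an induced minor $G'$ of $G$ has $t+1$ nodes, and $G'/ab$ contains $L$ up to switching, then the neighbours in $G'$ of one of $a,b$ form a clique with at most two nodes.

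Let $H$ be the frame of an $L$-model. Suppose that a tree contains two branch nodes. An edge $ab$ on the tree path between them has at least two links on each side. Delete the nodes outside $H$ and contract all other tree edges. Then both $a$ and $b$ have at least three neighbours, contradicting (†). Hence each tree $T_i$ has exactly one branch node $r_i$, and $H$ is a subdivision of $L$, with paths $P_{ij}$ from $r_i$ to $r_j$.

Suppose that one of these paths, say $P_{12}$, has a nonempty set $U$ of inner nodes. Let $Z$ be the node set of the component of $G-(V(H)\setminus U)$ containing $U$. Form $G'$ as follows.

- Delete the nodes outside $V(H)\cup Z$.
- Contract to a node $s$ a spanning tree of $G[Z]$ that contains the subpath of $P_{12}$ on $U$.
- Contract the inner nodes of every other path $P_{ij}$, along that path, into an end different from $r_1$ and $r_2$.

Then $G'/r_1s$ contains $L$, and $r_1$ has at least four neighbours in $G'$. By (†), the only neighbours of $s$ are $r_1$ and $r_2$, and these are adjacent. Nothing was contracted into $r_1$ or $r_2$, and no neighbour of $Z$ was deleted. So $\{r_1,r_2\}$ is a clique of $G$ separating $Z$ from $r_3$, which is impossible as $G$ is prime.

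Thus $V(H)$ is a clique with $t$ nodes. If $G-V(H)$ has a component, then this component has at least three neighbours in $V(H)$, since $G$ is prime. Contract it to a node $s$ and delete the other components. Any edge at $s$ now contradicts (†). Hence $V=V(H)$. □

## 6 The characterization

### 6.1 Weights with prescribed signs

**Theorem 6.1** *For a signed graph $G$, the relaxations $S(G)$ and $D(G)$ give the same bound for all admissible weights if and only if every piece of $G$ is complete or has no odd $K_5$-minor.*

*Proof.* By Proposition 3.2, $G$ is lossless if and only if all its pieces are. A complete piece is lossless, since projection on its edges is injective on matrices with unit diagonal. A piece with no odd $K_5$-minor is lossless by Corollary 2.6. No other piece is lossless, by Proposition 5.4. □

**Corollary 6.2** *Let $G$ be a prime graph (for instance, a 3-connected graph) that is not complete. The following assertions are equivalent.*

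*(i) $S(G)$ and $D(G)$ give the same max-cut bound for all nonnegative weights.*

*(ii) $G$ is weakly bipartite.*

*(iii) $\mathrm{MET}(G)$ gives the exact max-cut value for all nonnegative weights.*

*Proof.* Label all edges odd. Theorems 6.1 and 2.5 give (i) ⇒ (ii). Theorem 2.5 and Corollary 2.6 give (ii) ⇒ (iii), and (2.2) gives (iii) ⇒ (i). □

### 6.2 Arbitrary weights

For $r+s\le4$, let $F_{r,s}$ consist of a clique on four nodes and two further adjacent nodes $a,b$. Of the four nodes, $r$ are adjacent to $a$ but not $b$, $s$ are adjacent to $b$ but not $a$, and the others are adjacent to both. Thus $F_{1,0}=K_6\setminus e$, the graph $F_{2,0}$ is the clique 3-sum of $K_5$ and $K_4$, and $F_{3,1}$ is $K_5$ with one edge subdivided.

**Theorem 6.3** *For a graph $G=(V,E)$, the following assertions are equivalent.*

*(i) $\pi(\mathcal E_V\cap\mathrm{MET}_V)=\mathcal E(G)\cap\mathrm{MET}(G)$.*

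*(ii) $G$ can be built from complete graphs and graphs with no $K_5$-minor by clique $k$-sums with $k\le2$.*

*(iii) None of $F_{1,0},F_{2,0},F_{1,1},F_{2,1},F_{3,1},F_{2,2}$ is an induced minor of $G$.*

*Proof.* Give every edge both labels. Then domination is equality, (i) says that $G$ is lossless, and $G$ has an odd $K_5$-minor exactly when it has a $K_5$-minor. So (ii) ⇒ (i) follows from Corollary 2.6 and Lemma 3.1. The implication (i) ⇒ (iii) follows from Lemma 2.4 and Proposition 4.4.

For (iii) ⇒ (ii), it suffices to show that a prime graph that satisfies (iii) and has a $K_5$-minor is complete. Choose five disjoint, connected, pairwise adjacent node sets with smallest union. Suppose that one of them has more than one node, and split it into two connected parts. By minimality, neither part is adjacent to all four other sets. Contracting the six sets and deleting the other nodes gives some $F_{r,s}$ with $r,s\ge1$, which is excluded. Hence $G$ has a clique on five nodes. Extend it to a maximal clique $K$.

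Suppose that $K\ne V$. As $G$ is prime, each component of $G-K$ has at least three neighbours in $K$. Let $Z\subseteq V\setminus K$ be a minimal connected set with this property. Some node of $K$ has no neighbour in $Z$. If $|Z|=1$, this follows from the maximality of $K$. Otherwise $Z$ is the union of two smaller connected sets, and so has at most four neighbours in $K$.

Keep five nodes of $K$, among them three neighbours and one nonneighbour of $Z$. Contract $Z$ and delete everything else. The result is $F_{1,0}$ or $F_{2,0}$, a contradiction. □

All graphs on at most five nodes satisfy (ii), so the six graphs in (iii) are exactly the minimal excluded induced minors.

**Corollary 6.4** *The class $\mathcal G$ is closed under clique $k$-sums if and only if $k\le2$. The graph $K_n\setminus e$ belongs to $\mathcal G$ if and only if $n\le5$.*

*Proof.* The positive statements follow from Theorem 6.3(ii). For $k\ge3$, the clique $k$-sum of $K_{k+2}$ and $K_{k+1}$ has $F_{2,0}$ as an induced subgraph. For $n\ge6$, the graph $K_n\setminus e$ has $F_{1,0}$ as an induced subgraph. □

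**Example 6.5** The answers for arbitrary and for nonnegative weights differ. Subdivide one edge of $K_5$ once. The resulting graph is not in $\mathcal G$. With all edges odd, however, its only $K_5$-minors contain an even triangle, so the two bounds agree for all nonnegative weights. If the edge is subdivided twice, the graph is prime and has an odd $K_5$-minor. The bounds then differ for some nonnegative weights. □

**Remark 6.6** The pieces can be found in polynomial time. Each split separates a nonadjacent pair of nodes, and the two parts share no such pair, so there are fewer than $|V|^2$ splits. One can test in polynomial time for a $K_5$-minor [RS95] and for an odd $K_5$-minor [KRW11]. Hence the conditions of Theorems 6.1 and 6.3 can be checked in polynomial time. □

### 6.3 Quadratic (0,1)-programming

Let $G^\nabla$ arise from $G$ by adding a node adjacent to all nodes of $G$. Section 4.1 of [LPR97] gives an affine bijection, compatible with the projections, from the metric and semidefinite relaxations of max-cut on $G^\nabla$ to the relaxations $\mathrm{BQL}$ and $\mathcal Q$ of quadratic $(0,1)$-programming on $G$. In the notation of that paper,

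$$\pi_{VE}(\mathrm{BQL}_{n\times n}\cap\mathcal Q_{n\times n})=\mathrm{BQL}(G)\cap\mathcal Q(G)\tag{6.7}$$

therefore holds if and only if $G^\nabla\in\mathcal G$.

**Corollary 6.8** *Equality (6.7) holds if and only if every block of $G$ is complete or has no $K_4$-minor.*

*Proof.* The graph $G^\nabla$ is built by clique $k$-sums, $k\le2$, from its induced subgraphs $B^\nabla$, where $B$ ranges over the blocks of $G$. Each $B^\nabla$ is prime. It is complete exactly when $B$ is, and it has a $K_5$-minor exactly when $B$ has a $K_4$-minor. Apply Theorems 6.1 and 6.3. □
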